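# EXACT PENALTY WEIGHTS AND THE FACES OF THE LAGRANGE MULTIPLIER SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the $\ell_1$ penalty function, with one positive weight per constraint, at a Kuhn–Tucker point $x^*$ of a finite-dimensional $C^1$ program. Assuming no constraint qualification and no second order condition, we determine the weights that are exact for every $C^1$ objective which has the given gradient at $x^*$ and has $x^*$ as a local solution. They are also the weights for which $x^*$ is stationary and no small linear perturbation creates infeasible stationary points nearby. This set is empty unless a relaxed error bound holds. When the bound holds, it is the interior of a polyhedron described by certain faces of the multiplier set. We deduce the weakest constraint qualification under which Lasserre's condition $c_i>|\lambda_i|$ is sufficient for every objective and every multiplier.

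Key Words: Nonlinear programming, exact penalty functions, nonunique Lagrange multipliers, constraint qualifications, error bounds.

## I. Introduction

This paper is about the choice of the weights $c_i$ in the $\ell_1$ penalty function. Lasserre [1, Theorems 2 and 3], extending the convex result of Bertsekas [2], considered a local solution at which the active gradients are linearly independent. He found that $c_i\ge|\lambda_i|$ for all $i$ is necessary for exactness. With an additional hypothesis on the Hessians of the constraints, $c_i>|\lambda_i|$ for all $i$ is sufficient.

When the gradients are dependent, one has to decide which multipliers the weights should dominate. Charalambous [3] and Han and Mangasarian [4] use a multiplier that satisfies a second order sufficient condition. Under the Mangasarian–Fromovitz condition (MFCQ), thresholds given by the largest multiplier are classical; see Bonnans [5] and Burke [6]. In general, the existence of some exact weight is equivalent to calmness [7]. Its existence for every Lipschitz objective is equivalent to an error bound, and the least scalar weight is an upper limit of difference quotients of the objective; see Dolgopolik [8, Corollary 2.9 and Theorem 2.3]. These general results do not identify the multipliers that matter.

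In section II we identify them. The rule is the following.

> For each active set that occurs at feasible points arbitrarily near $x^*$ and supports some multiplier, the weights must strictly dominate one multiplier supported in that set.

This rule, together with a relaxed error bound, is necessary and sufficient for positive weights to be exact for all objectives with the given gradient and local solution. It is also necessary and sufficient for the given penalty function to be stationary at $x^*$ and free of nearby infeasible stationary points under small linear perturbations. The two conditions leave no gap, even on the boundary. For one particular objective, other weights may happen to be exact, but they cannot have this stability.

In section III we characterize the constraints for which Lasserre's condition works with an arbitrary multiplier. The characterization is a sign condition, strictly weaker than the relaxed constant rank condition and independent of MFCQ. Section IV treats a wider class of penalty functions, and section V contains examples.

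One step of our proof, Lemma 2, is a variant of the linear growth theorem of Lewis and Tian [9]. In the language of [9] and [10], we determine the weights for which $x^*$ is stationary and the feasible set is identifiable for the penalty function. Faces of the multiplier set, selected by second derivatives, also appear in the work of Gfrerer and Mordukhovich [11] on tilt stability.

## II. Exact Penalty Weights and Lagrange Multipliers

We consider

$$(P)\qquad \min f(x)\quad\text{subject to}\quad h_i(x)=0\ \ (1\le i\le m),\qquad h_i(x)\le0\ \ (m<i\le q),$$

where $f$ and the $h_i$ are $C^1$ functions on $R^n$.

### II.1. Notations and Definitions

Let $F$ be the feasible set and fix $x^*\in F$. Constraints inactive at $x^*$ play no role locally, so we delete them and assume $h(x^*)=0$. Put

$$g=\nabla f(x^*),\qquad a_i=\nabla h_i(x^*),\qquad A=h'(x^*).$$

The norm $\|\cdot\|$ is Euclidean. The symbol $|\lambda|$ denotes the vector of absolute values. All inequalities between vectors, including strict ones, hold in every component. Weights always satisfy $c>0$.

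**The penalty function.** Set $v_i=|h_i|$ for $i\le m$ and $v_i=(h_i)_+$ for $i>m$. Constraint $i$ is *violated* at $x$ if $v_i(x)>0$. Define

$$v=\sum_i v_i,\qquad \varphi_c=\sum_i c_iv_i,\qquad p(x,c)=f(x)+\varphi_c(x).$$

Let $D=\{\lambda\in R^q\mid\lambda_i\ge0\text{ for }i>m\}$. We shall often use

$$\langle\lambda,h(x)\rangle\le\sum_i|\lambda_i|v_i(x)\qquad(\lambda\in D),\tag{1}$$

$$h(x)-h(y)=A(x-y)+o(\|x-y\|)\qquad(x,y\to x^*).\tag{2}$$

Put

$$S_c(x)=\{\lambda\in D\mid|\lambda|\le c,\ \langle\lambda,h(x)\rangle=\varphi_c(x)\}.$$

The equality says that $\lambda_i=c_i\operatorname{sign}h_i(x)$ for violated constraints and $\lambda_i=0$ for strictly satisfied inequalities. Thus $S_c(x)$ is compact and convex, and depends on $x$ only through the signs of the $h_i(x)$.

The directional derivative of $p(\cdot,c)$ is

$$Dp(x,u,c)=\max_{\lambda\in S_c(x)}\langle\nabla f(x)+h'(x)^T\lambda,u\rangle .$$

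By the minimax theorem, its *slope* is

$$s(x,c):=-\min_{\|u\|\le1}Dp(x,u,c)=\min_{\lambda\in S_c(x)}\|\nabla f(x)+h'(x)^T\lambda\|.\tag{3}$$

A point is *stationary* if its slope is zero. Let

$$\sigma(c)=\liminf_{x\to x^*,\ x\notin F}s(x,c),$$

with $\sigma(c)=+\infty$ if $x^*$ is interior to $F$. By (3), both $s(x^*,c)$ and $\sigma(c)$ depend on $f$ only through $g$.

**Two properties of a weight.** The multiplier set is

$$\Lambda=\{\lambda\in D\mid g+A^T\lambda=0\}.$$

Throughout section II we assume $\Lambda\ne\emptyset$. Otherwise, by (3), no weight makes $x^*$ stationary.

A $C^1$ function $\tilde f$ is *admissible* if $\nabla\tilde f(x^*)=g$ and $x^*$ is a local minimum of $\tilde f$ on $F$. For example, $f_\lambda=-\langle\lambda,h\rangle$ is admissible for each $\lambda\in\Lambda$.

- The weight $c$ is **universal** if $x^*$ is a local minimum of $\tilde f+\varphi_c$ for every admissible $\tilde f$.
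- The weight $c$ is **stable** if $s(x^*,c)=0$ and $\sigma(c)>0$.

By (3), $\sigma(c)>0$ means that there is a neighborhood of $x^*$ in which, for all sufficiently small $u$, every stationary point of $p(\cdot,c)-\langle u,\cdot\rangle$ is feasible.

**The set $W$.** An *index set* is a subset of $\{1,\dots,q\}$ that contains $E=\{1,\dots,m\}$. For an index set $I$, put

$$D_I=\{\lambda\in D\mid\lambda_i=0\text{ for }i\notin I\},\qquad\Lambda_I=\Lambda\cap D_I .$$

Each $\Lambda_I$ is a face of $\Lambda$. Let $\mathcal J$ be the family of index sets with $\Lambda_I\ne\emptyset$.

For $y\in F$ let $I(y)=\{i\mid h_i(y)=0\}$. Let $\mathcal I$ be the family of sets $I$ such that $I(y_k)=I$ along some sequence of feasible points $y_k\to x^*$, possibly constant. There are finitely many index sets, so $I(y)\in\mathcal I$ for every feasible $y$ near $x^*$. The full set $\{1,\dots,q\}$ belongs to $\mathcal I\cap\mathcal J$. Define

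$$W=\{c\mid\text{for every }I\in\mathcal I\cap\mathcal J\text{ there is }\lambda\in\Lambda_I\text{ with }|\lambda|<c\}.$$

**The relaxed error bound.** For $b\in R^q$ put

$$R_I(b)=\sum_{i\in I}|b_i|+\sum_{i\notin I}(b_i)_+,\qquad R(b)=\min_{I\in\mathcal J}R_I(b),\qquad r(x)=R(h(x)).$$

The function $r$ is locally Lipschitz and satisfies $r\ge v$. Its zero set is

$$M=\{y\in F\mid I(y)\in\mathcal J\}.$$

Consider the following conditions, each required for some $\kappa>0$ and all $x$ near $x^*$:

$$\text{(H)}\quad\operatorname{dist}(x,F)\le\kappa\,r(x),\qquad\qquad\text{(EB)}\quad\operatorname{dist}(x,F)\le\kappa\,v(x).$$

Linear independence implies MFCQ, MFCQ implies the usual error bound (EB) by [12], and (EB) implies (H).

### II.2. Three Lemmas

**Lemma 1.** *We have $\sigma(c)=0$ if and only if there are $\bar\lambda\in\Lambda$ and infeasible points $x_k\to x^*$ with $\bar\lambda\in S_c(x_k)$ for all $k$.*

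*Proof.* Suppose $s(x_k,c)\to0$ along infeasible points $x_k\to x^*$. On a subsequence the signs of $h(x_k)$ are constant, so $S_c(x_k)$ is a fixed compact set. Any cluster point of the minimizers in (3) lies in this set and in $\Lambda$. The converse follows directly from (3). ∎

The next lemma adapts [9, Theorem 2.6]. Its proof uses Ekeland's perturbation [13].

**Lemma 2.** *Let $y$ be a local solution of $(P)$ and let $\gamma>0$. Suppose that, for $z$ near $y$,*

*(i) $p(z,c)\ge f(y)-\frac\gamma2\|z-y\|$;*

*(ii) $s(z,c)>\gamma$ if $z\notin F$.*

*Then $p(x,c)\ge f(y)+\gamma\operatorname{dist}(x,F)$ for $x$ near $y$.*

*Proof.* Take a closed ball $B$ about $y$ on which (i) and (ii) hold, and such that $f\ge f(y)$ on $F\cap B$. For $x\in B$, let $z$ minimize $p(\cdot,c)+\gamma\|\cdot-x\|$ on $B$. Comparison with $y$ and (i) give

$$-\tfrac\gamma2\|z-y\|+\gamma\|z-x\|\le\gamma\|y-x\|,$$

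so $\|z-y\|\le4\|x-y\|$. For $x$ near $y$, the point $z$ is therefore interior to $B$, and $s(z,c)\le\gamma$. By (ii), $z\in F$. Comparison with $x$ now gives

$$p(x,c)\ge f(z)+\gamma\|z-x\|\ge f(y)+\gamma\operatorname{dist}(x,F).\qquad∎$$

The third lemma shows that (H) also bounds the distance to the smaller set $M$.

**Lemma 3.** *If (H) holds, there is $K$ such that $\operatorname{dist}(x,M)\le Kr(x)$ near $x^*$.*

*Proof.* The cones $A^TD_I$ are closed and finite in number. Hence there is $\varepsilon_0>0$ such that

$$\operatorname{dist}(-g,A^TD_I)\le\varepsilon_0\quad\Longrightarrow\quad I\in\mathcal J.\tag{4}$$

Choose $\lambda^I\in\Lambda_I$ for each $I\in\mathcal J$, and put $\beta=\max_I\|\lambda^I\|_\infty$. Let

$$Q=\{b\in R^q\mid b_i=0\text{ for }i\le m,\ b_i\le0\text{ for }i>m\}.$$

We first show that for each $b\in Q$ there is $d$ with

$$R(b+Ad)=0,\qquad\|d\|\le\beta R(b)/\varepsilon_0.\tag{5}$$

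Take $I\in\mathcal J$ with $R(b)=R_I(b)$. Whenever $b+Ad\in Q$,

$$\langle g,d\rangle=\langle\lambda^I,b\rangle-\langle\lambda^I,b+Ad\rangle\ge-\beta R(b).$$

Thus $\langle g,d\rangle+\varepsilon_0\|d\|$ attains its minimum on the polyhedron $\{d\mid b+Ad\in Q\}$. This polyhedron contains $0$, so a minimizer $d$ satisfies the bound in (5).

Let $J=\{i\mid(b+Ad)_i=0\}$. The optimality condition for a finite convex function on a polyhedron gives $\lambda\in D_J$ with $\|g+A^T\lambda\|\le\varepsilon_0$. By (4), $J\in\mathcal J$. Hence $R(b+Ad)=0$, and (5) is proved.

Now let $x$ be near $x^*$ and let $y$ be a nearest feasible point. Take $d$ from (5) with $b=h(y)$, and put $T(x)=y+d$. By (H), $\|y-x\|\le\kappa r(x)$. Since $r$ is locally Lipschitz, $r(y)=O(r(x))$. So there is a constant $C$ such that

$$\|d\|\le Cr(x),\qquad\|T(x)-x\|\le Cr(x).$$

The function $R$ is $1$-Lipschitz for the $\ell_1$ norm. By (2) and (5), there is $\rho>0$ such that, for $\|x-x^*\|<\rho$, these bounds hold and

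$$r(T(x))\le\|h(y+d)-h(y)-Ad\|_1\le\tfrac12r(x).$$

If $\|x-x^*\|+2Cr(x)<\rho$, the iterates $T^j(x)$ stay in this ball. They converge to a zero of $r$ at distance at most $2Cr(x)$ from $x$. ∎

### II.3. Theorem 1 (Sufficient condition)

*(a) If (H) holds and $c\in W$, then $c$ is stable.*

*(b) Every stable weight is universal. More precisely, if $c$ is stable, $0<\gamma<\sigma(c)$ and $\tilde f$ is admissible, then*

$$\tilde f(x)+\varphi_c(x)\ge\tilde f(x^*)+\gamma\operatorname{dist}(x,F)\quad\text{for }x\text{ near }x^*.\tag{6}$$

*Proof.* (a) Some $\lambda\in\Lambda$ satisfies $|\lambda|<c$, so $s(x^*,c)=0$. Suppose $\sigma(c)=0$, and take $\bar\lambda$ and $x_k$ from Lemma 1.

The multiplier $\bar\lambda$ vanishes on the inequalities strictly satisfied at $x_k$. Hence $E\cup\{i\mid h_i(x_k)\ge0\}$ belongs to $\mathcal J$, which gives $r(x_k)=v(x_k)$. By Lemma 3 there are $y_k\in M$ with

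$$\|y_k-x_k\|\le Kv(x_k).$$

On a subsequence, $I(y_k)$ is a fixed set $I\in\mathcal I\cap\mathcal J$. Choose $\lambda\in\Lambda_I$ with $|\lambda|<c$, and put

$$\mu=\bar\lambda-\lambda,\qquad\delta=\min_i(c_i-|\lambda_i|)>0.$$

Since $\langle\bar\lambda,h(x_k)\rangle=\varphi_c(x_k)$, inequality (1) gives $\langle\mu,h(x_k)\rangle\ge\delta v(x_k)$. Since $\lambda$ is supported in $I(y_k)$, we have $\langle\mu,h(y_k)\rangle=\langle\bar\lambda,h(y_k)\rangle\le0$. Finally $A^T\mu=0$, so (2) yields

$$\delta v(x_k)\le\langle\mu,h(x_k)-h(y_k)\rangle=o(v(x_k)).$$

This is impossible because $v(x_k)>0$.

(b) As $s(x^*,c)=0$, there is $\lambda\in\Lambda$ with $|\lambda|\le c$. By (1),

$$\tilde f(z)+\varphi_c(z)\ge\tilde f(z)+\langle\lambda,h(z)\rangle=\tilde f(x^*)+o(\|z-x^*\|).$$

This gives hypothesis (i) of Lemma 2 for $\tilde f$ at $x^*$. Hypothesis (ii) holds because $\sigma(c)$ is the same for $\tilde f$ and $f$. ∎

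### II.4. Theorem 2 (Necessary condition)

*(a) Every universal weight is stable.*

*(b) If $c$ is stable, then (H) holds and $c\in W$.*

*Proof.* (a) Let $c$ be universal. Testing it with any $f_\lambda$, $\lambda\in\Lambda$, gives $s(x^*,c)=0$. Suppose $\sigma(c)=0$, and take $\bar\lambda$ and $x_k$ from Lemma 1. The function

$$\tilde f=f_{\bar\lambda}-\sum_iv_i^2$$

is $C^1$ and admissible. But

$$\tilde f(x_k)+\varphi_c(x_k)=-\sum_iv_i(x_k)^2<0=\tilde f(x^*),$$

which contradicts universality.

(b) Fix $0<\gamma<\sigma(c)$. There is $\ell>0$ with $v\le\ell\operatorname{dist}(\cdot,F)$ near $x^*$. Choose $0<\theta<\min(\gamma/\ell,\min_ic_i)$ and put $c_i'=c_i-\theta$. Applying (6) to $f_\lambda$, we obtain for each $\lambda\in\Lambda$

$$\langle\lambda,h(x)\rangle\le\varphi_{c'}(x)\quad\text{for }x\text{ near }x^*.\tag{7}$$

The neighborhood may depend on $\lambda$, but $c'$ does not.

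*We show that $c\in W$.* Let $I\in\mathcal I\cap\mathcal J$. Take $\lambda\in\Lambda_I$ and feasible points $y_k\to x^*$ with $I(y_k)=I$. The function $f_\lambda+\varphi_{c'}$ vanishes at $y_k$, and by (7) it is nonnegative near $x^*$. So $y_k$ is a local minimum of it for large $k$. By (3), there are $\lambda^k\in S_{c'}(y_k)\subset D_I$ with

$$h'(y_k)^T(\lambda^k-\lambda)=0.$$

Any cluster point $\lambda'$ of $(\lambda^k)$ lies in $\Lambda_I$ and satisfies $|\lambda'|\le c'<c$.

*We show that (H) holds.* Otherwise there are $z_k\to x^*$ with

$$k\,r(z_k)<\operatorname{dist}(z_k,F).$$

We may assume that $r(z_k)=R_I(h(z_k))$ for a fixed $I\in\mathcal J$. Choose $\lambda\in\Lambda_I$ and a number $N$ larger than all the $c_i$ and $|\lambda_i|$. The function $\psi=f_\lambda+Nv$ is nonnegative by (1), and $\psi(z_k)\le2Nr(z_k)$.

Let $x_k$ minimize $\psi+(2N/k)\|\cdot-z_k\|$ on $R^n$. Comparison with $z_k$ gives

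$$\|x_k-z_k\|\le k\,r(z_k)<\operatorname{dist}(z_k,F).$$

Hence $x_k\notin F$ and $x_k\to x^*$. The slope of $\psi$ at $x_k$ is at most $2N/k$. Apply Lemma 1 to the objective $f_\lambda$ and the weight $(N,\dots,N)$. It gives $\bar\lambda\in\Lambda$ and infeasible points tending to $x^*$ at which

$$\langle\bar\lambda,h\rangle=Nv>\varphi_{c'}.$$

This contradicts (7) for $\bar\lambda$. ∎

### II.5. Theorem 3 (Characterization)

*Let the data be $C^1$, let $\Lambda\ne\emptyset$ and let $c>0$. The following are equivalent:*

*(a) $c$ is universal;*

*(b) $c$ is stable;*

*(c) (H) holds and $c\in W$.*

*Moreover, $W$ is nonempty and is the interior of a convex polyhedron.*

*Proof.* Theorems 1 and 2 give the equivalences. For $I\in\mathcal J$, the set

$$P_I=\{c\in R^q\mid-c\le\lambda\le c\text{ for some }\lambda\in\Lambda_I\}$$

is a projection of a polyhedron, hence a polyhedron. It is closed under increasing the components of $c$, so its interior is obtained by making the inequalities strict. Thus $W$ is the interior of $\bigcap_{I\in\mathcal I\cap\mathcal J}P_I$. It contains every $c$ whose components are all large enough. ∎

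*Note.* Under linear independence, (H) holds and $\Lambda=\{\lambda^*\}$, so $W=\{c\mid c>|\lambda^*|\}$. This recovers Theorem 2 of [1] for $C^1$ data and without its Hessian hypothesis. Under (H) alone, a common weight $c_i=\alpha$ is universal, or stable, exactly when

$$\alpha>\max_{I\in\mathcal I\cap\mathcal J}\ \min_{\lambda\in\Lambda_I}\|\lambda\|_\infty .$$

### II.6. Other Results

Under the usual error bound, a weight in $W$ also works for all nearby solutions of all nearby problems with the same constraints.

**Proposition 1.** *Assume (EB) and let $c\in W$. There are an open ball $U$ about $x^*$ and $\varepsilon>0$ with the following property. If $\tilde f$ is $C^1$ and $\|\nabla\tilde f-g\|\le\varepsilon$ on $U$, then the local minima of $\tilde f+\varphi_c$ in $U$ are exactly the local minima of $\tilde f$ on $F$ that lie in $U$.*

*Proof.* By Theorem 1 we can fix $\gamma$ with $0<\gamma<\sigma(c)$. For $I\in\mathcal I\cap\mathcal J$ choose $\lambda^I\in\Lambda_I$ with $|\lambda^I|<c$. Put $N=\kappa(\|g\|+1)$. Take $U$ and $\varepsilon\le1$ so small that, for every such $\tilde f$, the following hold on $U$:

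- (EB) is valid, and feasible points have active sets in $\mathcal I$;
- the slope of $\tilde f+\varphi_c$ exceeds $\gamma$ at infeasible points;
- each $\tilde f+\langle\lambda^I,h\rangle$ is $\gamma/2$-Lipschitz;
- $\|\nabla\tilde f(y)+h'(y)^T\lambda-g-A^T\lambda\|\le\varepsilon_0$ whenever $\|\lambda\|_\infty\le N$, with $\varepsilon_0$ as in (4).

A local minimum of $\tilde f+\varphi_c$ in $U$ has slope zero. It is therefore feasible, and is a local minimum of $\tilde f$ on $F$.

Conversely, let $y\in U$ be a local minimum of $\tilde f$ on $F$. Projecting on $F$, as in Clarke's penalization principle [14], we get for $x$ near $y$

$$\tilde f(x)\ge\tilde f(y)-(\|g\|+1)\operatorname{dist}(x,F)\ge\tilde f(y)-Nv(x).\tag{8}$$

By (3), $\nabla\tilde f(y)+h'(y)^T\lambda=0$ for some $\lambda\in D_{I(y)}$ with $\|\lambda\|_\infty\le N$. Hence $I(y)\in\mathcal J$ by (4). The function $\tilde f+\langle\lambda^{I(y)},h\rangle$ lies below $\tilde f+\varphi_c$ and agrees with it at $y$. Both hypotheses of Lemma 2 thus hold at $y$. ∎

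The next result shows that the selected faces can be arbitrary. Together with Theorem 3, it classifies the possible sets of universal weights.

**Proposition 2.** *Let $m$, $A$ and $g$ be given with $\Lambda\ne\emptyset$, and let $I_1,\dots,I_N\in\mathcal J$. There are $C^\infty$ constraints on $R^{n+1}$, all active at the origin with Jacobian $(A,0)$ and satisfying (EB) there, such that for the gradient $(g,0)$*

$$\{\Lambda_I\mid I\in\mathcal I\cap\mathcal J\}=\{\Lambda,\Lambda_{I_1},\dots,\Lambda_{I_N}\}.$$

*Proof.* Take nonnegative $C^\infty$ functions $\beta_1,\dots,\beta_N$ on $R$, flat at $0$, such that the sets $\{\beta_j>0\}$ are disjoint and each accumulates at $0$. Put

$$w_i(t)=\sum_{j:\ i\notin I_j}\beta_j(t),\qquad h(x,t)=Ax-w(t).$$

The point $(0,t)$ is feasible for every $t$. Hoffman's bound [15] for consistent linear systems has a constant independent of the right-hand side, so (EB) holds.

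The active set of $(0,t)$ is $J(t)=\{i\mid w_i(t)=0\}$. It is the full set or one of the $I_j$, and all these sets belong to $\mathcal I$. Now let $(x,t)$ be feasible with active set $I\in\mathcal J$. For $\lambda\in\Lambda$,

$$\langle\lambda,h(x,t)\rangle=-\langle g,x\rangle-\langle\lambda,w(t)\rangle\le0,$$

with equality exactly on the nonempty set $\Lambda_I$. So $\Lambda_I$ is the set of minimizers of $\langle\lambda,w(t)\rangle$ on $\Lambda$, which is $\Lambda_{J(t)}$. ∎

## III. The Weakest Constraint Qualification for the Condition $c>|\lambda|$

We now fix the constraints and $x^*$, and let the objective and its gradient vary.

### III.1. Definitions

Consider the following sign condition.

**(S)** For each infeasible $x$ near $x^*$ there is $d\in R^n$ such that $h_i(x)\langle a_i,d\rangle<0$ whenever $\langle a_i,d\rangle\ne0$, and $\langle a_i,d\rangle\neq0$ for at least one violated constraint.

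In words, the linearization at $x^*$ can reduce some violation without increasing any $|h_i|$. The condition involves only $A$ and the finitely many sign patterns of $h$ near $x^*$.

By Tucker's theorem of the alternative [16], no such $d$ exists at an infeasible $x$ exactly when some $\mu\in R^q$ satisfies

$$A^T\mu=0,\qquad\mu_ih_i(x)\ge0\ \text{ for all }i,\qquad\mu_ih_i(x)>0\ \text{ for violated }i.\tag{9}$$

Passing to a constant sign pattern, we see that (S) fails if and only if one fixed $\mu$ satisfies (9) along infeasible points $x_k\to x^*$. This form resembles quasinormality (see Bertsekas and Ozdaglar [17]), but here $\mu$ may be negative on inequality constraints.

### III.2. Theorem 4

*For $C^1$ constraints the following are equivalent.*

*(a) Condition (S) holds.*

*(b) For every $C^1$ objective and each of its multipliers $\lambda$ at $x^*$, every $c>|\lambda|$ is stable.*

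*(c) Every $C^1$ objective with local solution $x^*$ has multipliers, and $x^*$ is a local minimum of $p(\cdot,c)$ whenever $c>|\lambda|$ for one of them.*

*(d) There is $K\ge1$ with the following property. If $f$ is a linear combination of the $h_i$ with local solution $x^*$ and multiplier $\lambda$, then $x^*$ is a local minimum of $p(\cdot,c)$ for all $c>K|\lambda|$.*

In particular, when Lasserre's condition fails to be sufficient, no constant factor repairs it.

*Proof.* (a)⇒(b). Clearly $s(x^*,c)=0$. If $\sigma(c)=0$, take $\bar\lambda$ and $x_k$ from Lemma 1 and put $\mu=\bar\lambda-\lambda$. Then $A^T\mu=0$. For violated $i$,

$$\mu_ih_i(x_k)\ge(c_i-|\lambda_i|)|h_i(x_k)|>0.$$

For a strictly satisfied inequality, $\mu_ih_i(x_k)=-\lambda_ih_i(x_k)\ge0$. So (9) holds along $x_k$, contrary to (S).

(b)⇒(c). Exactness follows from Theorem 1(b). For the existence of multipliers, apply (b) to $f=0$ and $\lambda=0$. In that case $E\in\mathcal J$ and $r=v$, so Theorem 2(b) gives (EB). For any objective with local solution $x^*$, the argument of (8) then shows that $x^*$ is a local minimum of $f+Nv$ for some $N>0$. Formula (3) gives a multiplier.

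(c)⇒(d) holds with $K=1$.

(d)⇒(a). Suppose $\mu$ satisfies (9) along infeasible points $x_k\to x^*$ with a constant sign pattern. Let $V$ be their set of violated constraints. Define

$$\lambda_i=0\ \ (i\le m),\qquad\lambda_i=(-\mu_i)_+\ \ (i>m),\qquad f=-\langle\lambda+\mu,h\rangle.$$

Since $\lambda+\mu\in D$, the point $x^*$ minimizes $f$ on $F$. Since $A^T\mu=0$, the vector $\lambda$ is a multiplier. By (9), $\lambda$ vanishes on $V$, and $\lambda+\mu$ vanishes on the inequalities strictly satisfied at $x_k$.

Take $0<\theta<\min_{i\in V}|\mu_i|$ and $c_i=K\lambda_i+\theta$. Then

$$p(x_k,c)=\sum_{i\in V}(\theta-|\mu_i|)|h_i(x_k)|<0=p(x^*,c),$$

contrary to (d). ∎

### III.3. Verification of the Sign Condition

Write $h_J=(h_i)_{i\in J}$. Suppose that $B\subset J$, that the $a_i$, $i\in B$, are independent, and that $h_J$ vanishes on $\{h_B=0\}$ near $x^*$. The implicit function theorem gives, for $x$ near $x^*$, a zero of $h_J$ at distance $O(\|h_J(x)\|)$ from $x$. Hence (2) implies

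$$\langle\mu,h(x)\rangle=o(\|h_J(x)\|)\quad\text{if }A^T\mu=0\text{ and }\operatorname{supp}\mu\subset J.\tag{10}$$

The relaxed constant rank condition of Minchenko and Stakhovski [18] requires $h_J'(x)$ to have constant rank near $x^*$ for every index set $J$.

**Proposition 3.** *The relaxed constant rank condition implies (S).*

*Proof.* Suppose $\mu$ satisfies (9) along infeasible points $x_k\to x^*$, and put $J=E\cup\operatorname{supp}\mu$. By the constant rank theorem, (10) applies with $B$ indexing a basis among the $a_i$, $i\in J$. Every violated constraint lies in $\operatorname{supp}\mu$, so the equalities with $\mu_i=0$ vanish at $x_k$. Therefore, for some $\delta>0$,

$$\langle\mu,h(x_k)\rangle=\sum_i|\mu_i||h_i(x_k)|\ge\delta\|h_J(x_k)\|>0.$$

This contradicts (10). ∎

Let $\mathcal L$ be the family of sets $\{i\mid\langle a_i,d\rangle=0\}$ with $Ad\in Q$. These are the active sets of the linearized problem.

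**Proposition 4.** *Assume MFCQ at $x^*$.*

*(a) Condition (S) is equivalent to $\mathcal I\subset\mathcal L$, and also to $\mathcal I=\mathcal L$.*

*(b) If $h$ is real analytic, (S) is equivalent to the following condition.*

*(Z) For every $I\in\mathcal L$ and every $B\subset I$ indexing a basis of $\operatorname{span}\{a_i\mid i\in I\}$, the map $h_I$ vanishes on $\{h_B=0\}$ near $x^*$.*

*Proof.* Under MFCQ, (EB) holds and each nonempty multiplier set is a polytope [19]. We use two facts from linear programming.

First, for any gradient $g$,

$$I\in\mathcal L\cap\mathcal J\quad\Longrightarrow\quad\Lambda_I=\Lambda.\tag{11}$$

Indeed, if $d$ defines $I$, then $\langle\lambda,Ad\rangle=-\langle g,d\rangle$ is constant on $\Lambda$, and it vanishes exactly on $\Lambda_I$.

Second, for an index set $I$, let $e^I$ be the indicator vector of $I\setminus E$ and put $g^I=-A^Te^I$. Apply the strict complementarity theorem [20] to $\min\{\langle g^I,d\rangle\mid Ad\in Q\}$. It gives a multiplier $\hat\lambda$ for $g^I$ and a vector $d$ with $Ad\in Q$ such that

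$$\bar I:=E\cup\operatorname{supp}\hat\lambda=\{i\mid\langle a_i,d\rangle=0\}\in\mathcal L.$$

Since $\langle e^I,Ad\rangle=\langle\hat\lambda,Ad\rangle=0$, we have $I\subset\bar I$.

(a) Suppose $\mathcal I\subset\mathcal L$. By (11), $W$ contains every $c$ that strictly dominates some multiplier. Theorems 1 and 4 then give (S).

Conversely, assume (S), let $I\in\mathcal I$, and take $g=g^I$, so that $I\in\mathcal J$. Let $\nu$ be a vertex of $\Lambda$. The $a_i$ with $\nu_i\ne0$ are independent, since otherwise $\nu$ would be the midpoint of a segment in $\Lambda$. By Theorems 4 and 2, every $c>|\nu|$ lies in $W$. Letting $c$ decrease to $|\nu|$ gives $\lambda\in\Lambda_I$ with $|\lambda|\le|\nu|$, and independence forces $\lambda=\nu$. All vertices thus lie in $\Lambda_I$, so $\Lambda=\Lambda_I$. In particular $\hat\lambda\in\Lambda_I$, and $I=\bar I\in\mathcal L$.

It remains to show that $\mathcal I\subset\mathcal L$ forces equality. Let $I\in\mathcal L$ be defined by $d$, and take $g=g^I$. Then $r(x^*+td)=o(t)$ as $t\downarrow0$. Lemma 3 gives points $y_t=x^*+td+o(t)$ in $M$. For small $t$ we have $I(y_t)\subset I$ and $I(y_t)\in\mathcal L\cap\mathcal J$. By (11), $e^I\in\Lambda_{I(y_t)}$. Hence $I(y_t)=I$, and $I\in\mathcal I$.

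(b) Assume (Z). Let $I\in\mathcal I$ be realized by feasible points $y_k\to x^*$, and put $\mu=\hat\lambda-e^I$. For some $\delta>0$,

$$\langle\mu,h(y_k)\rangle=-\sum_{i\in\bar I\setminus I}\hat\lambda_i|h_i(y_k)|\le-\delta\|h_{\bar I}(y_k)\|.$$

By (10) with $J=\bar I$, we get $h_{\bar I}(y_k)=0$ for large $k$. So $I=\bar I\in\mathcal L$, and (a) gives (S).

Conversely, assume (S), and let $I$ and $B$ be as in (Z). In a suitable small neighborhood of $x^*$, the set $Z=\{h_B=0\}$ is a connected analytic manifold. By (a), it contains a feasible point $y$ with $I(y)=I$, as close to $x^*$ as we wish.

Let $x\in Z$ be near $y$. The constraints outside $I$ are strictly satisfied at $x$. If $x$ were infeasible, the direction $d$ in (S) would be orthogonal to the $a_i$ with $i\in B$, hence to all $a_i$ with $i\in I$. This is impossible because all violated constraints lie in $I$.

So $x$ is feasible and $B\subset I(x)\in\mathcal L$. A member of $\mathcal L$ that contains $B$ contains $I$. Thus $h_I$ vanishes on a nonempty open subset of $Z$, and by analyticity on all of $Z$. ∎

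## IV. Generalization

As in [2] and [1, section III], one may replace $c_iv_i$ by $p_i(v_i)$, where $p_i(0)=0$ and

$$c_i=\lim_{t\downarrow0}p_i(t)/t\in(0,\infty).$$

Put $\Phi=\sum_ip_i(v_i)$, and assume again that $\Lambda\ne\emptyset$.

**Proposition 5.** *If (H) holds and $c\in W$, then $x^*$ is a local minimum of $\tilde f+\Phi$ for every admissible $\tilde f$. Conversely, this property implies that (H) holds and that $c$ lies in the closure of $W$.*

*Proof.* Whenever $0<c'<c<c''$, we have $\varphi_{c'}\le\Phi\le\varphi_{c''}$ near $x^*$. For the first statement, choose $c'$ in the open set $W$ and apply Theorem 3. For the second, every $c''>c$ is universal, so Theorem 3 applies to $c''$. ∎

## V. Examples

In all the examples the constraints are inequalities and $x^*=0$.

**(a) An arbitrary multiplier is not enough, and the largest is not needed.** For $T>1$, consider

$$f=x_1^2-x_2,\qquad h_1=x_2/T,\qquad h_2=x_2+x_1^2.$$

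This convex problem satisfies MFCQ. The set $\Lambda$ is the segment joining $(T,0)$ and $(0,1)$, and $\mathcal I=\{\emptyset,\{2\},\{1,2\}\}$. Hence

$$W=\{c\mid c_1>0,\ c_2>1\}.$$

For a common weight, our threshold is $1$. The largest-multiplier threshold is $T$, which can be arbitrarily large.

Now take $c=(2T,\frac12)$. It strictly dominates the multiplier $(T,0)$, so by convexity it is exact for $f$. However, $p(x,c)-ux_1$ has its minimum at $(u/3,0)$, which is infeasible for every $u\ne0$. For the admissible objective $-h_2$, the penalty function equals $-t^2/2$ at $(t,0)$, so exactness itself fails. In particular, MFCQ does not imply (S).

**(b) Exponentially many facets.** Apply Proposition 2 with $n=1$, $q\ge2$, all $a_i=1$ and $g=-1$, taking for the $I_j$ all subsets of size $\lfloor q/2\rfloor$. We obtain a smooth problem in two variables that satisfies MFCQ, with $\Lambda$ a simplex and

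$$W=\Big\{c>0\ \Big|\ \sum_{i\in I}c_i>1\text{ for all }I\text{ of size }\lfloor q/2\rfloor\Big\}.$$

None of these $\binom q{\lfloor q/2\rfloor}$ inequalities is redundant, as one sees by taking $c$ small on $I$ and large elsewhere.

**(c) Condition (H) without the usual error bound.** On $R$, take $f=-x$, $h_1=x$ and $h_2=x^2$. Then $F=\{0\}$, and (EB) fails because $v=x^2$ for $x<0$. But $\Lambda=\{(1,t)\mid t\ge0\}$ and $r=|x|+x^2$, so (H) holds. The universal weights are those with $c_1>1$ and $c_2>0$.

**(d) Condition (S) without constant rank or MFCQ.** Take $h_1=x_2$ and $h_2=-x_2-x_1^2$. The gradients are opposite at $0$ and independent when $x_1\ne0$, so both MFCQ and the relaxed constant rank condition fail. Since $h_1+h_2\le0$, at an infeasible point one constraint is violated and the other is strictly satisfied. One of the directions $\pm(0,1)$ then verifies (S). By Theorem 4, the condition $c>|\lambda|$ is sufficient for every $C^1$ objective with local solution $0$ and each of its multipliers.
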